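# Nearest Subspace Classification at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well the residuals of the nearest subspace classifier can be estimated when training and test data are both incomplete. A class has $n$ arbitrary normalized training samples in $\mathbb R^M$, each entry of which is observed with probability $\delta$, and $m$ entries of the test sample are observed. Chi showed that $\delta\gtrsim(\log M/n)^{1/2}$ suffices. We give a classifier that removes the factor $\log M$ from the additive error in that theorem and reduces this error by a further factor $(\delta+\mu k/M)^{1/2}$, where $k$ and $\mu$ are the dimension and coherence of the principal subspace. The training matrix may have full rank and arbitrarily spiky entries. For fixed $k$, $\mu$ and eigengap, we then show that $\delta\gtrsim(nM)^{-1/2}+(nm)^{-1}$ is necessary and sufficient. This rate can be far too small for the subspace itself to be recovered.**

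***Index Terms*—nearest subspace, missing data, semidefinite programming, minimax lower bounds**

## I. Introduction

The nearest subspace classifier (NSC) [2] represents each class by the principal subspace of its training samples. It labels a test sample by comparing its residuals, that is, its distances to these subspaces. When entries are missing, the residuals must be estimated, and one would like to know how few observations suffice.

Chi [1] introduced the robust nearest subspace classifier (RNSC) for this problem. It combines the unbiased covariance estimator of Lounici [3] with the detector of Balzano, Recht and Nowak [4]. The main result, [1, Theorem 3], recovers each residual up to a relative error due to the test sample and an additive error of order

$$\frac1{\alpha}\sqrt{\frac{\log(2M/\eta)}{n\delta^2}}.\tag{1}$$

Here $\alpha$ is the normalized eigengap and $\eta$ is the failure probability. The training samples are arbitrary unit vectors. The guarantees of Gonen et al. [5] for such data also need $n\delta^2$ to be large.

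Smaller sampling rates are known under additional structure. For a low-rank matrix with independent noise, and fixed rank and condition number, Cai et al. [6] recover the column space when

$$\delta\gtrsim\mu'\left((nM)^{-1/2}+n^{-1}\right)\log^2(n+M).$$

Their parameter $\mu'$ bounds the coherence of both singular spaces and also the spikiness $nM\max X_{pj}^2/\|X\|_F^2$. They show that a rate of order $(nM)^{-1/2}$ is necessary for subspace recovery. Related low-rank results appear in [7], [8]. Stephan and Zhu [9] remove the logarithms for long low-rank matrices with delocalized singular vectors, for singular values above a threshold that is at least $\max|X_{pj}|/\delta$. These results do not cover the data of [1], where the part of each sample outside the principal subspace is deterministic and may sit on a few coordinates.

In this paper we keep the data model of [1] and prove three results.

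1. The error (1) can be replaced by $\alpha^{-1}\sqrt{(\delta+\mu k/M)\log(3/\eta)/(n\delta^2)}$ (Theorem 2). The bound involves neither spikiness, nor the rank of the data, nor a logarithm of $n$ or $M$.
2. For fixed $k,\mu,\alpha$, the residual of an incoherent test sample can be estimated once $m$ is large and $\delta\gg(nM)^{-1/2}+(nm)^{-1}$ (Theorem 3). This includes rates $\delta\ll1/n$, at which most coordinates are absent from every training sample.
3. That threshold cannot be lowered. For large $n$, the sampling requirement of Theorem 2 is also sharp in $k$, $\mu$ and $\alpha$ (Theorem 4). For $k=1$ and small errors, the additive error itself is optimal (Theorem 5).

We build on several known ideas. The convex relaxation of principal component analysis and its curvature are from [10]. Grothendieck's inequality was applied to sparse random matrices in [11], and the splitting of the error into tangent and normal parts is as in [12]. The Gaussian comparison in Lemma 1 adapts a device of van Handel [13]. The confidence boosting is standard [14], and the test-sample analysis follows [4], [15]. The main new ingredients are a bound for products of random matrices that needs only second moments (Lemma 1) and a truncation that preserves an incoherent principal subspace (Lemma 3).

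Section II states the model and the algorithm. Section III proves the upper and lower bounds. Section IV gives an example on which the RNSC fails and the new classifier succeeds, and Section V concludes.

*Remark:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. We put $\operatorname{off}(A)=A-\operatorname{diag}(A)$ and $P^\perp=I-P$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## II. Coherence-Constrained Nearest Subspace Classifier

### A. Problem Formulation

The classes are processed separately, so we drop the class index. The training matrix $X=[x_1,\dots,x_n]\in\mathbb R^{M\times n}$ and the unit test vector $y$ are deterministic. Let $S=XX^T/n$, and let $P$ be the projection onto its $k$ leading eigenvectors. We set $\lambda_{M+1}(S)=0$.

**Definition 1.** The matrix $X$ is *$(k,\alpha,\nu)$-admissible* if

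$$\max_j\|x_j\|\le1,\qquad\lambda_k(S)-\lambda_{k+1}(S)\ge\alpha>0,\qquad\max_pP_{pp}\le\nu.$$

We write $\nu=\mu k/M$, so that $\mu$ bounds the coherence of the principal subspace. Since $\operatorname{tr}S\le1$, we have $\alpha\le1/k$. The quantity to be estimated is

$$r=\|w\|,\qquad w=P^\perp y.$$

The coherence of the residual is $\mu_y=M\|w\|_\infty^2/r^2$, with $\mu_y=0$ if $r=0$.

Each entry of $X$ is observed independently with known probability $\delta$, and $Z$ is the matrix with zeros in place of the missing entries. Independently, $y$ is observed on a uniformly random set $\Omega$ of $m$ coordinates. For $\eta\in(0,1)$, put

$$L=\lceil8\log(3/\eta)\rceil,\qquad\Delta=\frac1\alpha\sqrt{\frac Ln\left(\frac1\delta+\frac{\nu}{\delta^2}\right)}.\tag{2}$$

### B. Algorithm Details

When $n\delta^2$ is small, the unbiased covariance estimate can have large spurious eigenvalues with localized eigenvectors. We suppress these by maximizing the explained variance over

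$$\mathcal F=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q=k,\ \max_pQ_{pp}\le\nu\}.$$

**Algorithm 1** (Coherence-constrained NSC)

*Input:* $Z$, $y_\Omega$, $k$, $\delta$, $\nu$, $\eta$. *Output:* an estimate $\hat r$.

1. Assign the columns of $Z$ independently and uniformly to $L$ groups $Z_1,\dots,Z_L$, and form
$$\hat S_\ell=\frac{L}{n\delta^2}\left[Z_\ell Z_\ell^T-(1-\delta)\operatorname{diag}(Z_\ell Z_\ell^T)\right].$$
2. Solve the semidefinite programs $Q_\ell\in\arg\max_{Q\in\mathcal F}\langle\hat S_\ell,Q\rangle$.
3. Among the $Q_\ell$, choose the center $\hat Q$ of the smallest Frobenius ball that contains more than half of them. Let $\hat B$ hold its $k$ leading orthonormal eigenvectors, and put $\hat P=\hat B\hat B^T$.
4. Draw $m$ independent uniform indices from $\{1,\dots,M\}$, and relabel their distinct values by a uniformly random injection into $\Omega$. Form $L$ disjoint blocks of $m_0=\lfloor m/L\rfloor$ terms from this sequence.
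5. For each block $(p_1,\dots,p_{m_0})$, compute
$$\rho=\min_{z\in\mathbb R^k}\|y-\hat Bz\|_*,\qquad\|v\|_*^2=\frac M{m_0}\sum_iv_{p_i}^2.\tag{3}$$
Return the median $\hat r$ of these $L$ values.

The predicted class is the one with the smallest $\hat r$. The indices produced in step 4 lie in $\Omega$. Since $\Omega$ is uniform, they are independent and uniform on $\{1,\dots,M\}$.

## III. Theoretical Analysis

We treat the training set and the test sample in turn and combine the two bounds. We then lower the sampling rate further and prove optimality. Throughout, $X$ is $(k,\alpha,\nu)$-admissible.

### A. Missing entries in the training set

We use the inequalities of Hoeffding, McDiarmid and Efron–Stein [16], and the following facts [17].

* *Symmetrization.* If $A$ has independent centered entries and the $g_{pj}$ are independent standard Gaussians, then $\mathbb E\sup_U\langle A,U\rangle\le\sqrt{2\pi}\,\mathbb E\sup_U\sum g_{pj}A_{pj}U_{pj}$, where $U$ ranges over any bounded set.
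* *Sudakov–Fernique.* If two centered Gaussian processes satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\sup U_t\le\mathbb E\sup V_t$.
* *Grothendieck.* For any real matrix $A$ and unit vectors $\phi_p$, we have $\sum A_{pq}\langle\phi_p,\phi_q\rangle\le2\max_{s,s'\in\{\pm1\}^M}s^TAs'$.

For $a,b>0$, let $\mathcal K_d=\{u\in\mathbb R^d:\|u\|_\infty\le a,\ \|u\|\le b\}$.

**Lemma 1.** Let $\Xi\in\mathbb R^{M\times n}$ have independent centered entries, and suppose its columns satisfy $\mathbb E\|\xi_j\|^2\le\sigma^2$. Then

$$\mathbb E\sup_{u,v\in\mathcal K_M}u^T\operatorname{off}(\Xi\Xi^T)v\le C\sigma^2\left(ab\sqrt n+b^2\right).$$

*Proof:* Assume $\sigma=1$. Let $g_p,g'_j$ be independent standard Gaussians.

*Step 1.* Every $A\in\mathbb R^{M\times n}$ with independent centered entries satisfies

$$\mathbb E\sup_{v\in\mathcal K_M,\,z\in\mathcal K_n}v^TAz\le Cab\,(\mathbb E\|A\|_F^2)^{1/2}.\tag{4}$$

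To see this, symmetrize and condition on $A$. Since $(v_pz_j-v'_pz'_j)^2\le2a^2(v_p-v_p')^2+2a^2(z_j-z_j')^2$, Sudakov–Fernique applies with the process

$$\sqrt2\,a\Big(\sum_pg_p\|A_{p\cdot}\|v_p+\sum_jg'_j\|A_{\cdot j}\|z_j\Big).$$

By Cauchy–Schwarz, its expected supremum is at most $2\sqrt2\,ab\|A\|_F$.

*Step 2.* Let $\mathcal T\subset\mathbb R^n$ be compact, and put $\rho_p(h)=(\sum_j\xi_{pj}^2h_j^2)^{1/2}$. For vectors $f,f'$ and scalars $|u|,|u'|\le a$,

$$\begin{aligned}\|uf-u'f'\|^2&=(u\|f\|-u'\|f'\|)^2+2uu'\left(\|f\|\|f'\|-\langle f,f'\rangle\right)\\&\le(u\|f\|-u'\|f'\|)^2+a^2\|f-f'\|^2.\end{aligned}$$

Apply this in row $p$ with $f=(\xi_{pj}h_j)_j$, and sum over $p$. With $G_j=g'_j\|\xi_j\|$, symmetrization and Sudakov–Fernique give

$$\mathbb E\sup_{u\in\mathcal K_M,h\in\mathcal T}u^T\Xi h\le C\,\mathbb E\sup_{u,h}\sum_pg_pu_p\rho_p(h)+Ca\,\mathbb E\sup_h\langle G,h\rangle.\tag{5}$$

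Let $\zeta_j=(g_p\xi_{pj})_p$, and let $F_j$ be the $\ell_1$ distance from $\zeta_j$ to the Euclidean ball of radius 2. The coordinates of $\zeta_j$ are independent and $\mathbb E\|\zeta_j\|^2\le1$. Since $F_j$ is 1-Lipschitz in $\ell_1$, Efron–Stein gives $\operatorname{Var}F_j\le1$. Also $\Pr(F_j>0)\le1/4$, so $(\mathbb EF_j)^2\le\mathbb EF_j^2/4$. Hence $\mathbb EF_j^2\le4/3$.

Set $\theta_{pj}=u_p\xi_{pj}h_j/\rho_p(h)$, with $0/0=0$. Then

$$\sum_pg_pu_p\rho_p(h)=\sum_jh_j\langle\zeta_j,\theta_j\rangle\le\sum_j|h_j|\left(2\|\theta_j\|+F_j\|\theta_j\|_\infty\right).$$

Because $\sum_j\theta_{pj}^2\le u_p^2$, we have $\sum_j\|\theta_j\|^2\le b^2$ and $(\|\theta_j\|_\infty)_j\in\mathcal K_n$. Thus (5) becomes

$$\mathbb E\sup_{u,h}u^T\Xi h\le C\Big[b\sup_h\|h\|+\mathbb E\sup_{h,\,z\in\mathcal K_n}\sum_jF_jz_jh_j+a\,\mathbb E\sup_h\langle G,h\rangle\Big].\tag{6}$$

*Step 3.* Taking $\mathcal T$ to be the unit ball in (6) gives

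$$\mathbb E\sup_{u\in\mathcal K_M}\|\Xi^Tu\|\le C(b+a\sqrt n).\tag{7}$$

Now let $\Xi'$ be an independent copy of $\Xi$. Apply (6) with $\mathcal T=\Xi'^T\mathcal K_M$, and average over $\Xi'$. The first term is at most $C(b^2+ab\sqrt n)$ by (7). The second is at most $Cab\sqrt n$, by (4) applied conditionally on $F$ to the matrix with columns $F_j\xi'_j$. The third is at most $ab\,\mathbb E\|\Xi'G\|\le ab\sqrt n$. So the claimed bound holds for $\Xi\Xi'^T$.

Finally, let $D$ be diagonal with independent fair $0/1$ entries. Then $\operatorname{off}(\Xi\Xi^T)=4\,\mathbb E_D[D\Xi\Xi^T(I-D)]$. For fixed $D$, the matrix in brackets has the law of $D\Xi\Xi'^T(I-D)$. Both $D$ and $I-D$ map $\mathcal K_M$ into itself, so Jensen's inequality completes the proof. ∎

**Theorem 1.** If $\Delta\le c$, then with probability at least $1-2\eta/3$,

$$\|\hat P-P\|_F\le C\Delta\qquad\text{and}\qquad\max_p\hat P_{pp}\le2\nu.$$

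*Proof:* Put $N=n/L$, so that $\alpha^2\Delta^2=N^{-1}(\delta^{-1}+\nu\delta^{-2})$.

*The partition.* Let $S_\ell=N^{-1}\sum x_jx_j^T$, summed over group $\ell$. Then $\mathbb E\|S_\ell-S\|_F^2\le1/N$. Reassigning one column changes $\sum_\ell\|S_\ell-S\|_F$ by at most $2/N$. By McDiarmid's inequality, this sum is at most $2L/\sqrt N$ with probability at least $1-e^{-L/2}$. Fix such a partition. At least $7L/8$ groups then have at most $16N$ columns and satisfy $\|S_\ell-S\|_F\le32/\sqrt N$. Consider one of these groups.

*The noise.* For a column $x$ with observation $z$, put $\hat x=z/\delta$ and $\xi=\hat x-x$. The entries of $\xi$ are independent and centered, $\mathbb E\|\xi\|^2\le\|x\|^2/\delta$, and

$$\hat x\hat x^T-(1-\delta)\operatorname{diag}(\hat x\hat x^T)-xx^T=x\xi^T+\operatorname{off}(\xi x^T)+\operatorname{off}(\xi\xi^T).\tag{8}$$

Hence $\hat S_\ell-S=D+H$, where $H=N^{-1}\operatorname{off}(\Xi\Xi^T)$ and $D$ collects $S_\ell-S$ and the terms linear in the $\xi_j$. Independence of the columns gives

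$$\mathbb E\|D\|_F\le\frac{32}{\sqrt N}+\frac8{\sqrt{N\delta}}\le40\alpha\Delta.$$

The variables $\xi_{pj}\xi_{qj}$ with $p<q$ are centered and uncorrelated, and $\|(e_pe_q^T+e_qe_p^T)P\|_F^2\le2\nu$. Therefore

$$\mathbb E\|HP\|_F^2\le\frac{16\nu}{N\delta^2}\le16\alpha^2\Delta^2.$$

*Localization.* For $Q\in\mathcal F$, let $\psi(Q)=k-\langle P,Q\rangle$. The matrices $P(I-Q)P$ and $R=P^\perp QP^\perp$ are positive semidefinite with trace $\psi(Q)$. Together with $\operatorname{tr}Q^2\le k$, this gives

$$\langle S,P-Q\rangle\ge\alpha\psi(Q),\qquad\|Q-P\|_F^2\le2\psi(Q).\tag{9}$$

Suppose $\psi(Q)\le t^2$. Writing $H=HP+PHP^\perp+P^\perp HP^\perp$, we get

$$\langle\hat S_\ell-S,Q-P\rangle\le\sqrt2\,t\left(\|D\|_F+2\|HP\|_F\right)+\langle H,R\rangle.$$

Moreover,

$$\sqrt{R_{pp}}=\|Q^{1/2}(e_p-Pe_p)\|\le\sqrt{Q_{pp}}+\sqrt{P_{pp}}\le2\sqrt\nu.$$

So $(\sqrt{R_{pp}})_p\in\mathcal K_M$ with $a=2\sqrt\nu$ and $b=t$. Grothendieck's inequality for the matrix $(H_{pq}\sqrt{R_{pp}R_{qq}})$ gives $\langle H,R\rangle\le2\sup_{u,v\in\mathcal K_M}u^THv$. By Lemma 1 with $\sigma^2=1/\delta$, the nonnegative variable

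$$U=\sup\{\langle\hat S_\ell-S,Q-P\rangle:Q\in\mathcal F,\ \psi(Q)\le t^2\}$$

satisfies $\mathbb EU\le C(t\alpha\Delta+t^2\alpha^2\Delta^2)$.

If $\psi(Q_\ell)>t^2$, the segment from $P$ to $Q_\ell$ contains a point $Q$ with $\psi(Q)=t^2$. Since $P\in\mathcal F$ and $Q_\ell$ is optimal, $\langle\hat S_\ell,Q-P\rangle\ge0$. Then (9) gives $U\ge\alpha t^2$. By Markov's inequality,

$$\Pr(\psi(Q_\ell)>t^2)\le C(\Delta/t+\alpha\Delta^2)\le1/8$$

when $t$ is a large constant multiple of $\Delta$ and $c$ is small.

*Selection.* Given the partition, the groups are independent. The expected number with $\|Q_\ell-P\|_F\le\sqrt2t$ is at least $49L/64>3L/4$. By Hoeffding's inequality, more than half have this property with probability at least $1-e^{-L/8}$. The ball chosen in step 3 then has radius at most $2\sqrt2t$ and contains one of them, so $\|\hat Q-P\|_F\le3\sqrt2t$.

As $\hat P$ is a nearest rank-$k$ projection to $\hat Q$, we have $\|\hat P-P\|_F\le6\sqrt2t$. For small $c$, Weyl's inequality gives $\lambda_k(\hat Q)\ge1/2$. Hence $\hat P\preceq2\hat Q$ and $\hat P_{pp}\le2\nu$. The failure probability is at most $2e^{-L/8}\le2\eta/3$. ∎

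### B. Missing entries in the test sample

We use the matrix Chernoff bound [18]. If independent positive semidefinite $k\times k$ matrices have norm at most $R$ and their sum $\Gamma$ has mean $I$, then $\Pr(\lambda_{\min}(\Gamma)\le1/2)\le ke^{-1/(8R)}$.

**Lemma 2.** Fix a rank-$k$ projection $\hat P=\hat B\hat B^T$ with $\|\hat P-P\|\le d$ and $\max_p\hat P_{pp}\le2\nu$. If $m_0\ge C\mu k\log(2k)$, then with probability at least $3/4$ the value (3) satisfies

$$|\rho-r|\le C\left(\sqrt{\frac{\mu_y}{m_0}}+\frac{\mu k}{m_0}\right)r+Cd.$$

*Proof:* Let $\hat w=(I-\hat P)y$, so that $\|\hat w-w\|\le d$. With $\hat b_p^T$ denoting the rows of $\hat B$, put

$$\Gamma=\frac M{m_0}\sum_i\hat b_{p_i}\hat b_{p_i}^T,\qquad f=\frac M{m_0}\sum_i\hat w_{p_i}\hat b_{p_i}.$$

The summands of $f$ are centered because $\hat B^T\hat w=0$. Also $\mathbb E\|v\|_*^2=\|v\|^2$ for every $v$. Thus

$$\mathbb E\|f\|^2\le\frac{2\mu k}{m_0}\|\hat w\|^2,\qquad\mathbb E(\|w\|_*^2-r^2)^2\le\frac{\mu_yr^4}{m_0},\qquad\mathbb E\|\hat w-w\|_*^2\le d^2.$$

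Apply Markov's inequality three times, and the Chernoff bound with $R=2\mu k/m_0$. With probability at least $3/4$,

$$\Gamma\succeq I/2,\qquad2\|f\|^2\le\beta\|\hat w\|^2,\qquad\big|\|\hat w\|_*-\|\hat w\|\big|\le\varepsilon,$$

where $\beta=C\mu k/m_0\le1$ and $\varepsilon=C(\sqrt{\mu_y/m_0}\,r+d)$. Least squares gives $\rho^2=\|\hat w\|_*^2-f^T\Gamma^{-1}f$, so $\rho\le\|\hat w\|+\varepsilon$.

If $\varepsilon\ge\|\hat w\|/2$, then trivially $\rho\ge\|\hat w\|-2\varepsilon$. Otherwise $\|\hat w\|_*\ge\|\hat w\|/2$, and

$$\|\hat w\|_*-\rho\le\frac{\beta\|\hat w\|^2}{\|\hat w\|_*}\le2\beta\|\hat w\|.$$

In both cases the claim follows from $|\|\hat w\|-r|\le d$. ∎

### C. Combining the two bounds

**Theorem 2 (Main theorem).** Suppose $\Delta\le c$ and $m\ge C\mu kL\log(2k)$. With probability at least $1-\eta$, Algorithm 1 satisfies

$$|\hat r-r|\le C\left(\sqrt{\frac{\mu_yL}m}+\frac{\mu kL}m\right)r+\frac C\alpha\sqrt{\frac Ln\left(\frac1\delta+\frac{\mu k}{M\delta^2}\right)}.\tag{10}$$

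*Proof:* Condition on any $\hat P$ satisfying the conclusion of Theorem 1. The $L$ test blocks are independent, and each satisfies Lemma 2 with $d=C\Delta$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so, except with probability $e^{-L/8}\le\eta/3$. Their median then obeys the same bound. ∎

With $K$ classes, replace $\eta$ by $\eta/K$. With probability at least $1-\eta$, the label equals that of the NSC on complete data, provided the smallest residual is separated from each other residual by more than the sum of their error bounds.

For $\nu\le1$, the additive term in (10) never exceeds a constant multiple of (1). At fixed confidence, their ratio is of order $\sqrt{(\delta+\nu)/\log M}$. In addition, (10) involves the coherences of the true subspace and residual, whereas [1, Theorem 3] involves those of their estimates. There are two costs. Algorithm 1 takes a coherence bound as input, and its condition on $m$ has $\log(2k)\log(3/\eta)$ in place of $\log(2k/\eta)$.

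### D. Fewer than one training observation per coordinate

Theorem 2 requires $n\delta\gg1$. This is natural for a method that estimates $P$, since most rows of $X$ are never seen when $n\delta\ll1$. The residual can nevertheless be estimated in that range. Define

$$\delta_*=\frac1{\sqrt{nM}}+\frac1{nm}.$$

We consider test vectors with $\|y\|_\infty^2\le\nu$, which include every unit vector in the principal subspace. They satisfy $\sqrt{\mu_y}\,r=\sqrt M\|w\|_\infty\le2\sqrt{\mu k}$.

We first remove the large entries of $X$. Let $X_\tau$ be $X$ with the entries of modulus greater than $\tau$ set to zero.

**Lemma 3.** Let $0<\beta\le\alpha/40$, $J=\lceil\beta^{-3}\rceil$ and $\tau_i=\sqrt\nu\,\beta^{-2i}$. Choose $i$ uniformly from $\{1,\dots,J\}$ and put $W=X_{\tau_i}/\sqrt n$. With probability at least $1-\beta$, the $k$th eigengap of $WW^T$ is at least $\alpha/2$, and its leading rank-$k$ projection satisfies $\|P_W-P\|\le20\beta/\alpha$.

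*Proof:* The squares of the entries of $X$ with modulus in $(\tau_{i-1},\tau_i]$ have expected sum at most $n/J$. With probability at least $1-\beta$, this sum is at most $\beta^2n$. Assume so, and put $\tau=\tau_i$ and $s=\beta\tau=\tau_{i-1}/\beta$.

At most $s^{-2}$ rows of $X$ have squared norm greater than $ns^2$. Let $\Pi$ be the coordinate projection onto the other rows. Then

$$\|\Pi^\perp P\|_F^2\le\nu/s^2\le\beta^2,\qquad\|\Pi^\perp X_\tau\|_F^2\le n\tau_{i-1}^2/s^2+\beta^2n=2\beta^2n.$$

The rows of $\Pi(X-X_\tau)$ have $\ell_1$ norm at most $ns^2/\tau$, and its columns have $\ell_1$ norm at most $1/\tau$. Its squared spectral norm is at most the product of these bounds, which is $\beta^2n$. Hence $\|W-\Pi X/\sqrt n\|\le3\beta$.

Let $Y=(P+P^\perp\Pi P^\perp)X/\sqrt n$. Since

$$P+P^\perp\Pi P^\perp-\Pi=P\Pi^\perp+P^\perp\Pi^\perp P,$$

we have $\|W-Y\|\le5\beta$. Both matrices have norm at most 1, so $\|WW^T-YY^T\|\le10\beta$. Because $S$ commutes with $P$,

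$$YY^T=PSP+(P^\perp\Pi P^\perp)S(P^\perp\Pi P^\perp).$$

The second summand has norm at most $\lambda_{k+1}(S)$. Thus $YY^T$ has leading projection $P$ and eigengap at least $\alpha$. By Weyl's inequality, the eigengap of $WW^T$ is at least $\alpha-20\beta$. By the Davis–Kahan theorem, $\|P_W-P\|\le10\beta/(\alpha-10\beta)$. ∎

**Theorem 3.** For all $k,\mu,\alpha$ and $\epsilon\in(0,1)$, there is a number $\Lambda$, independent of $n,M,m$, with the following property. If $m\ge\Lambda$ and $\delta\ge\Lambda\delta_*$, there is an estimator such that $\Pr(|\hat r-r|\le\epsilon)\ge1-\epsilon$ for every admissible $X$ and every unit $y$ with $\|y\|_\infty^2\le\nu$.

*Proof:* In this proof, constants in $O(\cdot)$ may depend on $k,\mu,\alpha,\epsilon$. The hypotheses give $nM\delta^2\ge\Lambda^2$ and $nm\delta\ge\Lambda$. If $n\ge M$, then also $n\delta\ge\Lambda$, and Theorem 2 proves the claim. So assume $n<M$, in which case $M\delta\ge\Lambda$.

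*Truncation and splitting.* Take $\beta=\alpha\epsilon/40$ and condition on the event of Lemma 3. Then $r_W=\|P_W^\perp y\|$ is within $\epsilon/2$ of $r$, and

$$W_{pj}^2\le\frac T{nM},\qquad T=\mu k\beta^{-4J}.$$

Truncating the observed entries of $X$ gives observations of $W$. A mask of rate $\delta$ has the law of the union of two independent masks of rate $\delta'=1-\sqrt{1-\delta}\ge\delta/2$. Sampling the two masks conditionally on their union gives two independent observations of $W$, as in [19].

*The right singular space.* Let $V\in\mathbb R^{n\times k}$ be an orthonormal basis of the leading right singular space of $W$. Since $VV^T\preceq(2/\alpha)W^TW$, its diagonal entries are at most $2/(\alpha n)$. Thus the $n\times M$ matrix $\sqrt{M/T}\,W^T$ is $(k,\alpha/(2T),2/(\alpha n))$-admissible.

Apply steps 1–3 of Algorithm 1 to the first observation of this matrix, with $\eta=\epsilon/4$. The square of the corresponding quantity (2) is

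$$\frac{4T^2L}{\alpha^2}\left(\frac1{M\delta'}+\frac2{\alpha nM\delta'^2}\right)=O(1/\Lambda).$$

By Theorem 1, with probability at least $1-\epsilon/4$ we obtain an orthonormal $\hat V$ whose rows satisfy $\|\hat v_j\|^2\le\nu':=4/(\alpha n)$. After rotating the basis $V$, we also have $\|\hat V-V\|_F=O(\Lambda^{-1/2})$. Condition on such a $\hat V$.

*The residual.* Let $\hat W$ be the second observation, filled with zeros and divided by $\delta'$. Let $\hat y$ equal $(M/m)y$ on $\Omega$ and zero elsewhere. Define

$$\hat f=\hat V^T\hat W^T\hat y,\qquad\hat G=\hat V^T\left[\hat W^T\hat W-(1-\delta')\operatorname{diag}(\hat W^T\hat W)\right]\hat V,$$

and output $\hat r=(1-\hat f^T\hat G^\dagger\hat f)_+^{1/2}$, where $\dagger$ denotes the pseudoinverse.

Split the variance of $\hat f$ into the part due to $\Omega$ and the part due to the training mask. Sampling without replacement does not increase the first part, so

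$$\mathbb E\|\hat f-\hat V^TW^Ty\|^2\le\frac Mm\sum_py_p^2\|W_{p\cdot}\|^2\left(1+\frac{\nu'}{\delta'}\right)\le\frac{\mu k}m\left(1+\frac{\nu'}{\delta'}\right)=O(1/\Lambda).$$

For $\hat G$, apply (8) to each row of $W$, with $\xi_{pj}=\hat W_{pj}-W_{pj}$. The error is a combination of the centered, uncorrelated variables $\xi_{pj}$ and $\xi_{pj}\xi_{pj'}$ with $j<j'$. Their coefficients have Frobenius norm at most $2\sqrt{\nu'T/M}$ and $2\nu'$, respectively. Since $\sum_j\mathbb E\xi_{pj}^2\le T/(M\delta')$,

$$\mathbb E\|\hat G-\hat V^TW^TW\hat V\|_F^2\le\frac{4\nu'T^2}{M\delta'}+\frac{2\nu'^2T^2}{M\delta'^2}=O(1/\Lambda).$$

With probability at least $1-\epsilon/4$, the pair $(\hat f,\hat G)$ is therefore within $O(\Lambda^{-1/2})$ of $(f,G)=(V^TW^Ty,V^TW^TWV)$. Here $\|f\|\le1$, $G\succeq(\alpha/2)I$ and $f^TG^{-1}f=\|P_Wy\|^2$. For large $\Lambda$, it follows that $|\hat r^2-r_W^2|=O(\Lambda^{-1/2})$, and so $|\hat r-r_W|\le\epsilon/2$. The three failure probabilities sum to at most $\epsilon$. ∎

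The truncation makes this $\Lambda$ exponential in a power of $1/(\alpha\epsilon)$. If a bound $X_{pj}^2\le T/M$ is known, the truncation can be omitted, and $\Lambda$ is polynomial in $k,\mu,T,1/\alpha$ and $1/\epsilon$.

### E. Lower bounds

The following results hold for all estimators. The matrices used have unit columns, so they belong to the model of [1].

**Theorem 4.** Let $\mu\ge C$, $\max(\alpha,\nu)\le1/(20k)$ and $n\ge C\alpha^{-2}$. Suppose that either

(a) $\delta\le c\,\delta_*$, or

(b) $n\ge C\alpha^{-2}\log M$ and $\delta\le c\,\alpha^{-1}\sqrt{\mu k/(nM)}$.

Then every estimator has $\Pr(|\hat r-r|\ge1/2)\ge1/3$ for some admissible $X$ and some unit $y$ with $\|y\|_\infty^2\le\nu$.

*Proof:* It suffices to find two priors whose observations are within total variation distance $0.1$, and which with probability at least $0.95$ produce valid pairs with $r=0$ and $r=1$, respectively. An estimator violating the claim would then give a test whose two error probabilities sum to at most $2/3+0.1<0.9$, which is impossible.

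*Construction.* Let $s$ be an integer in $[1/\nu,M/2]$, chosen below. Take a set $I_0$ of $s$ coordinates and further disjoint sets $I_1,\dots,I_k$, each of even size in $[1/\nu,3/\nu]$. These fit because $3k/\nu\le M/2$. Let $u_i$ be the unit vector that is constant and positive on $I_i$ and zero elsewhere, and let $y=u_k$.

The matrix $X$ has $h$ copies of $u_k$ and $h+\lceil\alpha n\rceil$ copies of each of $u_1,\dots,u_{k-1}$. Its remaining $n_0$ columns are supported on $I_0$. Choose the least $h\ge0$ with $h-n_0/s\ge2\alpha n$. Raising $h$ by one raises the left side by $1+k/s\le2\le\alpha n$. With $\phi=n_0/(ns)$, we therefore have

$$\phi+2\alpha\le h/n\le\phi+3\alpha,\qquad n-n_0\le kn(\nu+5\alpha)\le n/2.\tag{11}$$

Draw uniform sign vectors $a\in\{\pm1\}^s$ and $b\in\{\pm1\}^{n_0}$. Given these, the entries of the remaining block are independent, take the values $\pm s^{-1/2}$, and have means $\gamma a_pb_j/\sqrt s$. The first prior has $\gamma=0$, and the second has $\gamma^2=20\alpha$.

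*Spectrum.* Let $S_0$ be the block of $S$ on $I_0$. Given $a$, its mean is $\bar S=\phi[(1-\gamma^2)I+\gamma^2aa^T]$, and $\mathbb E\|S_0-\bar S\|_F^2\le1/n$. Hence $\|S_0-\bar S\|\le\alpha$ with probability at least $0.99$. Assume this holds.

Under the first prior, all eigenvalues of $S_0$ are at most $\phi+\alpha$. By (11), $X$ is admissible with principal subspace $\operatorname{span}(u_1,\dots,u_k)$, and $r=0$.

Under the second prior, $S_0$ has an eigenvalue $\lambda\ge\phi+4\alpha$ with unit eigenvector $v$, and its other eigenvalues are at most $\phi+\alpha$. The principal subspace is $\operatorname{span}(v,u_1,\dots,u_{k-1})$, the eigengap is at least $\alpha$, and $r=1$. Admissibility requires $\|v\|_\infty^2\le\nu$, which we check below.

*Indistinguishability.* We use the second-moment method for planted models (see, e.g., [20]). Given $a,b$, an observed entry with sign $\sigma$ contributes the factor $1+\gamma a_pb_j\sigma$ to the likelihood ratio. With independent copies $a',b'$,

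$$\begin{aligned}1+\chi^2&=\mathbb E\prod_{p,j}(1+\delta\gamma^2a_pa'_pb_jb'_j)\le\mathbb Ee^{\delta\gamma^2\langle a,a'\rangle\langle b,b'\rangle}\\&\le\mathbb Ee^{n\delta^2\gamma^4\langle a,a'\rangle^2/2}\le(1-ns\delta^2\gamma^4)^{-1/2}.\end{aligned}$$

So the total variation distance is at most $0.1$ when $ns\delta^2\gamma^4$ is small.

*Case (b).* Take $s=\lceil36/\nu\rceil$, so that $ns\delta^2\gamma^4$ is small. The norm of each row of $S_0-\bar S$ has mean at most $(ns)^{-1/2}$, and changing one column of $X$ changes it by at most $2/(n\sqrt s)$. By McDiarmid's inequality, all row norms are at most $4\alpha/\sqrt s$, except with probability $se^{-4n\alpha^2}\le0.01$. The equation

$$(\lambda-(1-\gamma^2)\phi)v=\gamma^2\phi\langle a,v\rangle a+(S_0-\bar S)v$$

then gives $4\alpha|v_p|\le24\alpha/\sqrt s$. Hence $v_p^2\le\nu$.

*Case (a), with $\delta\le2c/\sqrt{nM}$.* Increasing $\alpha$ only shrinks the admissible class, so we may take $\alpha=1/(20k)$. Let $s=\lfloor M/2\rfloor$. Then $ns\delta^2\gamma^4$ is small, and $v_p^2\le(S_0)_{pp}/\lambda\le5k/s\le\nu$.

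*Case (a), with $\delta\le2c/(nm)$.* Fix an admissible $X$ with principal subspace $\operatorname{span}(u_1,\dots,u_k)$, as produced by the first prior. Let $u'_k$ be $u_k$ with half of its signs reversed, and let $D$ be a uniformly random diagonal sign matrix. The pairs $(DX,Du_k)$ and $(DX,Du'_k)$ have residuals 0 and 1. With probability at least $1-nm\delta$, no training entry is observed in the rows $\Omega$. Given such masks, the observed test signs are uniform and independent of the training observations under both priors. The total variation distance is thus at most $nm\delta$. ∎

Theorems 3 and 4(a) identify $\delta_*$ as the sampling threshold for fixed $k,\mu,\alpha$ in the stated range. Suppose further that $n\ge C\alpha^{-2}\max(\log M,1/\nu)$ and $m\ge C\mu k\log(2k)$. Then Theorem 2 gives error below $1/2$ with probability at least $3/4$ once $\delta\ge C\alpha^{-1}\sqrt{\nu/n}$. By Theorem 4(b), the threshold in this regime is

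$$\delta\asymp\frac1\alpha\sqrt{\frac{\mu k}{nM}},$$

with absolute constants.

We finally consider the error rate. If $y$ is fully observed, Theorem 1 shows that $\|(I-\hat P)y\|$ estimates $r$ to within $C\Delta$.

**Theorem 5.** Let $k=1$, $m=M$, $2\le\mu\le M$, $\alpha\le1/4$, $\eta<1/64$, $\delta\le c$ and $\Delta\le c\sqrt\nu$. Every estimator has $\Pr(|\hat r-r|\ge c\Delta)>\eta$ for some admissible $X$ and unit $y$.

*Proof:* Let $u$ be a unit vector that is constant on the first $s=\lceil1/\nu\rceil<M$ coordinates and zero elsewhere. Put $e=e_M$ and $y=(u+e)/\sqrt2$. The hypotheses imply $\alpha n\ge1$, so $\alpha_0=\lceil\alpha n\rceil/n$ lies in $[\alpha,2\alpha]$.

Let $\alpha_0n$ columns equal $u$, and let the others be $g_j(u+h_je)/\sqrt2$. All signs $g_j,h_j$ are independent, and the $g_j$ are uniform. Under the two priors, $\mathbb Eh_j=\pm\omega_0$, where $\omega_0=c_1\alpha\Delta$ and $c_1$ is a small constant.

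Put $\omega=n^{-1}\sum h_j$. In the basis $(u,e)$,

$$S=\frac12\begin{pmatrix}1+\alpha_0&\omega\\\omega&1-\alpha_0\end{pmatrix}.$$

The eigengap is at least $\alpha$. The leading eigenvector is $u\cos\theta+e\sin\theta$ with $\tan2\theta=\omega/\alpha_0$, and $r=\sin(\pi/4-\theta)$.

By Hoeffding's inequality, $\pm\omega\in[\omega_0/4,2\omega_0]$ except with probability $2\exp(-c_1^2L/(32\delta))$. This is at most $\eta$ if $c$ is small relative to $c_1$. On that event, $X$ is admissible and $\pm\theta\asymp\Delta$. The residuals under the two priors are thus separated by a constant multiple of $\Delta$.

The law of an observed column depends on $h_j$ only if coordinate $M$ and one of the first $s$ coordinates are both seen. This has probability at most $\min(\delta,2\delta^2/\nu)$. The Kullback–Leibler divergence between the observations is therefore

$$\mathrm{KL}\le Cn\omega_0^2\min(\delta,2\delta^2/\nu)\le3Cc_1^2L\le\tfrac12\log(1/\eta).$$

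By the Bretagnolle–Huber inequality [21], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\sqrt\eta>4\eta$. An estimator violating the claim would give a test for which this sum is at most $4\eta$. ∎

## IV. An Example

The following example shows that a sharper analysis of the RNSC could not give Theorem 2. For a large integer $t$, take

$$n=3t^8,\qquad M=t^{16}+t^3,\qquad\delta=t^{-6}.$$

Let $u$ and $v$ be the positive constant unit vectors on the first $t^{16}$ and the last $t^3$ coordinates. The training set has $2t^8$ copies of $u$ and $t^8$ copies of $v$. With $k=1$ and $y=u$, we have $\alpha=1/3$, $\mu\le2$ and $r=0$. At any fixed confidence, Theorem 2 gives $\hat r=O(1/t)$ from a constant number of test entries.

The covariance estimate of the RNSC, divided by $n\delta^2$, is block diagonal. With probability tending to one, some copy of $v$ has two observed nonzero entries. The second block then has an eigenvalue of at least $t^{-3}/(n\delta^2)=t/3$. The observed copies of $u$ form a matrix $Z_u$ with

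$$\|\mathbb EZ_u^TZ_u\|\le n\delta^2+\delta,\qquad\mathbb E\|Z_u^TZ_u-\mathbb EZ_u^TZ_u\|_F^2\le(n^2\delta^2+n\delta)t^{-16}=o(n^2\delta^4).$$

So the largest eigenvalue of the first block is at most 2 with probability tending to one. The RNSC therefore selects a subspace supported on the last $t^3$ coordinates. Its normalized residual tends to 1, although the true residual is 0.

The example also lies outside the conditions of [6], since the spikiness is of order $t^{13}\gg\sqrt{nM}$. It lies outside those of [9] as well, since $\|X\|\asymp t^4\ll\max|X_{pj}|/\delta$.

## V. Conclusions

Incoherence of the principal subspace is already needed to handle an incomplete test sample. We showed that the same property greatly reduces the number of training observations required, with no further assumption on the training data. For fixed dimension, coherence and eigengap of the subspace, the sampling threshold is $(nM)^{-1/2}+(nm)^{-1}$. We have not determined the best dependence on $\alpha$ and $\epsilon$ when $\delta\ll1/n$, or the exact error rate outside the range of Theorem 5.
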